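\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\Eval}{\mathrm{Eval}}
\newcommand{\tO}{\widetilde O}
\allowdisplaybreaks[3]

\begin{document}

\title{Censored Value Continuation: Solving Markov Decision\\ Processes in Time Sublinear in the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an algorithm that solves every discounted Markov decision process (MDP) to high accuracy in time $\tO(mH^{2/3})$, where $m$ is the number of nonzero transition probabilities and $H=1/(1-\gamma)$ is the effective horizon. Value iteration takes time $\tO(mH)$. To our knowledge, every earlier bound for general MDPs is either at least linear in $H$ or at least quadratic in the number of states $S$. Our method, Censored Value Continuation ({\bf CVC}), follows a path of smoothed Bellman equations. A policy evaluation predicts the next point of the path, and a state revises and broadcasts its value only if its Bellman residual misses the target by more than a threshold. Convexity of the Bellman operator makes the revisions telescope at every state. As a result, $\tO(H^{2/3})$ policy evaluations and $\tO(H^{2/3})$ broadcasts per state suffice, with no reversibility, mixing or gap assumption. A sampled variant runs in time $\tO(m\sqrt H)$ whenever $m\ge SH^{3/2}$.
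\end{abstract}

\section{Introduction}

\IEEEPARstart{G}{iven} a Markov decision process (MDP) with $S$ states and a discount factor $\gamma\in(0,1)$, we ask how fast one can solve the Bellman equation
\begin{equation}\label{eq:bellman}
v(s)=Tv(s):=\max_{a\in\mathcal A_s} q_v(s,a),\qquad q_v(s,a):=r(s,a)+\gamma P_{s,a}v .
\end{equation}
Here $\mathcal A_s$ is the finite action set of state $s$, $r(s,a)\in[0,1]$ is the reward, and the row vector $P_{s,a}$ is the law of the next state. The solution $v^*$ is the optimal value. A policy $\pi$ is \emph{$\epsilon$-optimal} if its value satisfies $v^\pi\ge v^*-\epsilon$ at every state. We write $N$ for the number of state-action pairs, $A=\max_s|\mathcal A_s|$, $m$ for the number of nonzero transition probabilities, and $H=1/(1-\gamma)$. Thus $S\le N\le m$. The notation $\tO$ hides polylogarithmic factors.

Equation \eqref{eq:bellman} is the planning problem of reinforcement learning, which model-based learners solve each time they update their model. Many instances share two features: i) \emph{sparse transitions}, since in navigation, queueing and similar models an action leads to only a few of the many states; and ii) \emph{long horizons}, which come from fine time discretization or from approximating a long-run average. Value iteration \cite{Bellman1957} makes $\tO(H)$ passes over the model and takes time $\tO(mH)$. For large sparse models this has remained the best bound. We settle the following question affirmatively.
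\begin{center}
\emph{Is there a constant $c>0$ such that every discounted MDP can be solved in time $\tO(mH^{1-c})$?}
\end{center}

\subsection{Prior art}

Three lines of work try to improve on value iteration. Table \ref{tab:prior} lists the resulting bounds.

The first looks for an analogue of Nesterov's acceleration. Momentum reduces $H$ to $\sqrt H$ for evaluating a policy whose chain is reversible \cite{Goyal2023}, and higher-order schemes work under other spectral conditions \cite{Akian2022}. For general MDPs the results are negative. On large state spaces, methods whose iterates lie in the span of past Bellman updates need $\Omega(H)$ iterations \cite{Goyal2023,Lee2023}. Policy iteration \cite{Howard1960} and policy mirror descent also cannot beat the rate $\gamma$ per policy evaluation \cite{Johnson2023}.

The second makes each iteration cheaper by sampling. Variance-reduced value iteration \cite{Sidford2018}, its truncated version \cite{Jin2024}, and a reduction to shorter horizons \cite{Jin2025} lead to the time $\tO(m+\sqrt{mN}H)$. With a generative model, the sample bound $\tO(NH^3/\epsilon^2)$ has recently been attained for all $\epsilon<H$ without storing a model \cite{ModelFree2026}. All these bounds are at least $NH$, so they give no gain when each action has $O(1)$ successors.

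The third treats \eqref{eq:bellman} as a linear program. Interior point methods depend only logarithmically on $H$, but their running times are at least quadratic in $S$ \cite{Lee2014,Brand2021,Cohen2021}. A recent account of the state of the art, including exact algorithms, is given in \cite{Graur2026}.

Our algorithm uses several known tools. A fixed policy can be evaluated in nearly linear time with directed Laplacian solvers \cite{Cohen2016,Cohen2018,Ahmadinejad2019}. Updating only states with a large residual, and passing the change on to their predecessors, is the mechanism of prioritized sweeping \cite{Moore1993,Seijen2013} and is similar to the push method for PageRank \cite{Andersen2006}. A censoring threshold that adds a floor to a term proportional to recent movement is used for gradient uploads in \cite{Li2019}, which extends the rule of \cite{Chen2018}. Predictor-corrector continuation is classical \cite{Allgower1990}, and subproblems with a shorter horizon appear in \cite{Jin2025}. Policy iteration is Newton's method \cite{Puterman1979}, and its entropy-regularized form converges quadratically near the solution \cite{Cen2022}. We need a region of convergence that does not shrink with the horizon, which we derive using the exponential change of variables of \cite{Todorov2006}. Our main new ingredient is a per-state bound on the total correction along the continuation path. It lets evaluations and local updates share the work so that neither is needed $H$ times.

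\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
{\bf Method} & {\bf Time} & {\bf Time if $m=O(S)$}\\ \hline
Value iteration \cite{Bellman1957}; policy iteration \cite{Howard1960} with \cite{Cohen2018} & $mH$ & $SH$\\ \hline
Variance-reduced value iteration \cite{Sidford2018} & $m+NH^3$ & $SH^3$\\ \hline
Truncated variance reduction \cite{Jin2024} & $m+NH^2$ & $SH^2$\\ \hline
Reduction to shorter horizons \cite{Jin2025} & $m+\sqrt{mN}H$ & $SH$\\ \hline
Interior point \cite{Lee2014,Brand2021} & $\min\{m\sqrt S,NS\}+S^{5/2}$ & $S^{5/2}$\\ \hline
Interior point \cite{Cohen2021} & $N^{2.38}$ & $S^{2.38}$\\ \hline
{\bf CVC} (Theorem \ref{thm:time}) & $mH^{2/3}$ & $SH^{2/3}$\\ \hline
{\bf Sampled CVC} (Theorem \ref{thm:sampled}) & $m\sqrt H+m^{2/3}S^{1/3}H$ & $SH$\\ \hline
\end{tabular}
\vspace{0.2cm}
\caption{Time to compute an $\epsilon$-optimal policy, up to polylogarithmic factors.}
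\label{tab:prior}
\end{table}

\subsection{Our contributions}

Throughout, $\|\cdot\|$ is the maximum norm. Inequalities and scalar functions act on vectors entrywise, and a scalar is identified with a constant vector. For a temperature $\mu>0$, define the soft Bellman operator and its residual by
\begin{equation}\label{eq:soft}
T_\mu v(s):=\mu\log\sum_{a\in\mathcal A_s}e^{q_v(s,a)/\mu},\qquad R(v):=T_\mu v-v .
\end{equation}
The Jacobian of $T_\mu$ at $v$ is the discounted transition matrix of the softmax policy $\pi_v$:
\begin{equation}\label{eq:jac}
J_v(s,\cdot):=\gamma\sum_{a}\pi_v(a|s)P_{s,a},\qquad \pi_v(a|s):=e^{(q_v(s,a)-T_\mu v(s))/\mu}.
\end{equation}

Starting from $v^0$, Censored Value Continuation (CVC) removes the residual in $K$ equal portions $g:=R(v^0)/K$. At iteration $k$, the target residual is $R(v^{k-1})-g$. A candidate $x$ misses this target by the \emph{excess}
\begin{equation}\label{eq:excess}
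E^k(x):=R(x)-R(v^{k-1})+g .
\end{equation}
One policy evaluation gives the prediction $p^k\approx v^{k-1}+(I-J_{v^{k-1}})^{-1}g$. Beginning at $x=p^k$, the states then correct their values one at a time. A state that changes its value must \emph{broadcast} it to all state-action pairs that can lead to it. State $s$ is \emph{censored}, and keeps its value, as long as
\begin{equation}\label{eq:threshold}
E^k(x)(s)\le w\big(x(s)-p^k(s)\big)+\sigma ,
\end{equation}
where $w>0$ is a weight and $\sigma>0$ is a floor. Once all states are censored, a few Newton steps finish the iteration. This scheme yields the following results.
\begin{enumerate}
\item[\bf c1)] For every $K\le H$, CVC solves any MDP with $\tO(K)$ policy evaluations and $\tO(H^2/K^2)$ broadcasts per state.
\item[\bf c2)] With $K=\lceil H^{2/3}\rceil$, its expected running time is $\tO(mH^{2/3})$ and its output is always correct. The same exponent holds for transient and average-reward problems.
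\item[\bf c3)] A sampled variant runs in time $\tO(m\sqrt H+m^{2/3}S^{1/3}H)$. This is the accelerated rate $\tO(m\sqrt H)$ once $m\ge SH^{3/2}$.
\end{enumerate}

\section{CVC development}\label{sec:alg}

This section specifies CVC and explains the form of \eqref{eq:threshold}. The algorithm runs in stages. A stage receives $v^0$ and $\Delta$ with $\|Tv^0-v^0\|\le\Delta$, and it halves this bound in $K$ iterations.

For $\alpha\in[0,1]$ and a tolerance $\zeta>0$, let $\Eval(v,\alpha,b)$ denote any vector $z$ with
\begin{equation}\label{eq:eval}
0\le b-\big((1+\alpha)I-J_v\big)z\le\zeta .
\end{equation}
Up to the tolerance, this evaluates the policy $\pi_v$ with state rewards $b/(1+\alpha)$ and discount factor $\gamma/(1+\alpha)$. We also define
\begin{equation}\label{eq:F}
F^k(x):=E^k(x)-w(x-p^k),
\end{equation}
so that \eqref{eq:threshold} reads $F^k(x)(s)\le\sigma$. Both the single-state updates and the Newton steps move $x$ upward toward the zero of $F^k$. Algorithm \ref{alg:cvc} gives the full procedure, with $[z]_+=\max\{z,0\}$.

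\begin{algorithm}[t]
\caption{Censored Value Continuation}\label{alg:cvc}
\begin{algorithmic}[1]
\REQUIRE accuracy $\epsilon\in(0,H]$, integer $K$ with $1\le K\le 2H$.
\STATE Initialize $v=0$, $\Delta=1$, and $L=\lceil\log_2(2H/\epsilon)\rceil$.
\FOR{stages $1,\ldots,L$}
\STATE Set $\mu,w,\sigma,n,\zeta$ as in Table \ref{tab:par}. Set $v^0=v$ and $g=R(v^0)/K$.
\FOR{iterations $k=1,\ldots,K$}
\STATE \emph{Prediction:} set $p^k=v^{k-1}+\Eval(v^{k-1},0,g)$ and $x=p^k$.
\WHILE{some state $s$ has $F^k(x)(s)>\sigma$}
\STATE Increase $x(s)$ by $F^k(x)(s)/(1+w)$ and broadcast it.
\ENDWHILE
\STATE \emph{Newton steps:} repeat $n$ times $x\leftarrow x+[\Eval(x,w,F^k(x))]_+$.
\STATE Set $v^k=x$.
\ENDFOR
\STATE Set $v=v^K$ and $\Delta\leftarrow\Delta/2$.
\ENDFOR
\STATE Return $v$ and a greedy policy $\pi(s)\in\arg\max_a q_v(s,a)$.
\end{algorithmic}
\end{algorithm}

\subsection{CVC parameters}

Table \ref{tab:par} collects the parameters, with $\Lambda:=\log(2A)$. They satisfy $\mu\log A\le\Delta/2$, $\mu\le\Delta$ and $w\le1/6$.

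\vspace{0.1cm}
\noindent\textbf{The number of iterations $K$.}
This is the only free parameter. It divides the work between two operations, each of which is slow when used alone. Single-state updates are slow on a short cycle, where each update shrinks the error only by the factor $\gamma$. Policy iteration is slow on a long corridor with a reward at the far end, where each evaluation fixes the action of one more state. A larger $K$ means more evaluations and fewer single-state updates.

\vspace{0.1cm}
\noindent\textbf{The temperature $\mu$.}
Smoothing changes the Bellman operator by at most $\mu\log A$, which a stage can afford. In return, Newton's method converges from below within a distance of order $\mu$, whatever the horizon.

\vspace{0.1cm}
\noindent\textbf{The weight $w$ and the floor $\sigma$.}
The weight turns $F^k(x)=0$ into a soft Bellman equation with horizon at most $1/w$. When all states are censored, $x$ is therefore within $\sigma/w=\mu/4$ of its solution, which is close enough for the Newton steps.

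\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|}
\hline
{\bf Symbol} & {\bf Role} & {\bf Value}\\ \hline
$\mu$ & temperature & $\Delta/(2\Lambda)$\\ \hline
$w$ & weight of the threshold & $K/(12H)$\\ \hline
$\sigma$ & floor of the threshold & $w\mu/4$\\ \hline
$n$ & Newton steps per iteration & $\lceil\log_2(4K)\rceil$\\ \hline
$\zeta$ & tolerance of an evaluation & $w\mu/(32K^2)$\\ \hline
\end{tabular}
\vspace{0.2cm}
\caption{Parameters of a stage with residual bound $\Delta$.}
\label{tab:par}
\end{table}

\subsection{Motivation of the censoring threshold}

A value can move by order $H\Delta$ during a stage. The next lemma shows that the corrections
\[
c^k:=v^k-p^k
\]
account for only $O(H\Delta/K)$ of this movement. Let $u^k:=(I-J_{v^k})^{-1}g$ be the exact predictor step at $v^k$.

\begin{lemma}[Correction budget]\label{lem:budget}
Suppose that $\|Tv^0-v^0\|\le\Delta$, that $p^k$ is computed as in Algorithm \ref{alg:cvc}, and that $E^k(v^k)\ge0$ for $k=1,\ldots,K$. Then
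\begin{equation}\label{eq:budget}
c^k\le u^k-u^{k-1}+H\zeta\quad\text{for all }k,\qquad\text{and}\qquad \sum_{k=1}^Kc^k\le\frac{3H\Delta}{K}.
\end{equation}
\end{lemma}

Each correction is thus paid for by an increase of the predictor step, and that step is bounded. The bound holds at each state separately. This matters because broadcasts by different states have different costs.

To see how the budget determines the threshold, sum \eqref{eq:excess} over $k$ and use $Kg=R(v^0)$:
\begin{equation}\label{eq:final-res}
R(v^K)=\sum_{k=1}^KE^k(v^k).
\end{equation}
Any excess left by an iteration stays until the end of the stage. A constant threshold with no Newton steps would thus have to be of order $\Delta/K$. Dividing the budget by this threshold gives order $H$ broadcasts per state, which is no better than value iteration.

The two parts of \eqref{eq:threshold} avoid this accumulation in different ways. The first part leaves the excess $wc^k$, whose sum is at most $\Delta/4$ by \eqref{eq:budget}. The second part is almost entirely removed by the Newton steps. The floor can therefore be as large as $w\mu/4$, and the number of broadcasts per state is of order
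\[
\underbrace{\frac{H\Delta}{K}}_{\text{budget}}\cdot\underbrace{\frac{1}{w\mu}}_{\text{inverse floor}}=O\Big(\frac{\Lambda H^2}{K^2}\Big).
\]
This matches the number $\tO(K)$ of evaluations at $K=H^{2/3}$.

\section{Theoretical results}\label{sec:thm}

We now state the guarantees of CVC. All proofs are in the appendices. We use the following conventions on the input and on computation.

\begin{assumption}[Model]\label{ass:model}
The rewards lie in $[0,1]$, and the transition probabilities are given as a list of their $m$ nonzero entries. Arithmetic operations, comparisons, $\exp$, $\log$, and drawing a uniform random number each take unit time.
\end{assumption}

\subsection{General case}

The first two theorems are deterministic. They hold for any order of the single-state updates and for any outputs of $\Eval$ that satisfy \eqref{eq:eval}.

\begin{theorem}[Convergence]\label{thm:conv}
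Under Assumption \ref{ass:model}, let $1\le K\le2H$ be an integer. A stage of Algorithm \ref{alg:cvc} that starts with $\|Tv^0-v^0\|\le\Delta$ terminates with
\[
\|Tv^K-v^K\|\le\Delta/2 .
\]
The final output satisfies $\|v-v^*\|\le\epsilon$, and $\pi$ is $\epsilon$-optimal.
\end{theorem}

\begin{theorem}[Broadcast saving]\label{thm:save}
In the setting of Theorem \ref{thm:conv}, each stage makes $K(1+\lceil\log_2(4K)\rceil)$ calls to $\Eval$. In each stage, every state broadcasts at most
\[
336\,\log(2A)\,\frac{H^2}{K^2}
\]
times.
\end{theorem}

One evaluation costs $\tO(m)$, and so does one broadcast by every state. This gives our main result.

\begin{theorem}[Running time]\label{thm:time}
Under Assumption \ref{ass:model}, let $\epsilon\in(0,H]$ and $K=\lceil H^{2/3}\rceil$. Algorithm \ref{alg:cvc} can be implemented so that it always returns an $\epsilon$-optimal deterministic policy and has expected running time
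\begin{equation}\label{eq:time}
O\Big(mH^{2/3}\,\log^{C}(2mH)\,\log\frac{2H}{\epsilon}\Big),
\end{equation}
where $C$ is a universal constant.
\end{theorem}

Up to logarithms, \eqref{eq:time} improves on the bound for value iteration by the factor $H^{1/3}$. It improves on $m+\sqrt{mN}H$ whenever the average number $m/N$ of successors is below $H^{2/3}$. If $m/N$ is below $H^{1/3}$, it is smaller than $NH$, the cost of touching every action once in each of $H$ iterations. For example, when $m=O(S)$ and $H=S$, all earlier bounds in Table \ref{tab:prior} are at least $S^2$, whereas \eqref{eq:time} is $\tO(S^{5/3})$.

\begin{remark}
Theorem \ref{thm:time} is consistent with the lower bounds of \cite{Goyal2023,Lee2023,Johnson2023}, which count synchronous iterations of particular forms. Within one iteration of CVC, a change can travel along a long chain of single-state updates. We bound the total work of these updates and make no claim about their parallel depth.
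\end{remark}

\begin{remark}
Theorems \ref{thm:conv}--\ref{thm:time} also hold for transient MDPs with the total reward criterion. In that case $\gamma P$ is replaced by a substochastic kernel under which every stationary policy has expected lifetime at most $H$ from every state. The proofs use no other property of discounting.
\end{remark}

The usual reduction from average to discounted reward transfers the speedup to long-run averages. The optimality equation below has a solution in every weakly communicating MDP \cite{Puterman1994}.

\begin{corollary}[Average reward]\label{cor:avg}
Under Assumption \ref{ass:model}, suppose that a scalar $\rho$ and a vector $h$ satisfy $\rho+h(s)=\max_a\{r(s,a)+P_{s,a}h\}$ for all $s$. Given $\epsilon\in(0,1]$ and $D\ge\max\{1,\max h-\min h\}$, one can compute in expected time $\tO(m(D/\epsilon)^{2/3})$ a deterministic policy whose average reward is at least $\rho-\epsilon$ from every state.
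\end{corollary}

For comparison, anchored value iteration takes time $O(mD/\epsilon)$, and its rate is optimal among methods that satisfy a span condition \cite{Lee2025}.

\subsection{Many transitions per state}\label{sec:sampled}

When $m$ is much larger than $S$, a broadcast is expensive compared with sampling one transition. We can then let the broadcast values lag by as much as $\mu$ and estimate the effect of the lag by sampling. We combine reweighting of a stale softmax distribution, as in \cite{Carmon2021}, with the Poisson estimator of an exponential \cite{Beskos2006}.

Let $\hat x$ hold the most recently broadcast values, with $0\le x-\hat x\le\mu$. For a state $s$, draw $a\sim\pi_{\hat x}(\cdot|s)$, an independent Poisson variable $\nu$ with mean $1$, and independent states $s_1,\ldots,s_\nu\sim P_{s,a}$. Put
\begin{equation}\label{eq:Z}
Z:=\prod_{i=1}^{\nu}\frac{\gamma\,(x(s_i)-\hat x(s_i))}{\mu}\in[0,1],
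\end{equation}
where the empty product is $1$. With $\bar Z$ the mean of $B$ independent copies of $Z$, we estimate $T_\mu x(s)$ by
\begin{equation}\label{eq:That}
\widehat T(s):=T_\mu\hat x(s)+\mu\big(1+\log\max\{\bar Z,1/e\}\big)-\sigma/4 .
\end{equation}
Let $\widehat F$ be $F^k(x)$ with $T_\mu x$ replaced by $\widehat T$.

\emph{Sampled CVC} replaces the while loop of Algorithm \ref{alg:cvc} as follows. It sets $\hat x=x=p^k$ and performs $n'$ sweeps. Each sweep computes $\widehat F$ from fresh samples and sets $x\leftarrow x+[\widehat F]_+/(1+w)$. Then every state with $x(s)-\hat x(s)>\mu$ broadcasts, which sets $\hat x(s)=x(s)$. For a failure probability $\delta\in(0,1)$, we take
\begin{equation}\label{eq:batch}
n'=\Big\lceil\frac2w\log(1152H^2\Lambda)\Big\rceil,\qquad B=\Big\lceil\frac{1152}{w^2}\log\frac{4SLKn'}{\delta}\Big\rceil .
\end{equation}

\begin{theorem}[Square-root horizon]\label{thm:sampled}
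Under Assumption \ref{ass:model}, let $K=\lceil\max\{\sqrt H,(S/m)^{1/3}H\}\rceil$. With probability at least $1-\delta$, sampled CVC returns an $\epsilon$-optimal deterministic policy in time
\[
\tO\big(m\sqrt H+m^{2/3}S^{1/3}H\big).
\]
In particular, the time is $\tO(m\sqrt H)$ if $m\ge SH^{3/2}$.
\end{theorem}

\section{Conclusions and discussions}

We showed that a general discounted MDP can be solved in time nearly linear in its size and polynomially sublinear in its horizon. Policy evaluations predict most of the movement of the values. Convexity bounds the remainder at each state, and censoring turns that bound into a bound on the work.

Several questions remain. We do not know whether the exponent $2/3$ is optimal, and we reach $1/2$ only when $m\ge SH^{3/2}$. When actions have very many successors, the sampling bounds in Table \ref{tab:prior} can still be smaller than ours. Lemma \ref{lem:budget} needs a convex Bellman operator, so it does not cover two-player stochastic games. Finally, our running times rely on nearly linear time solvers with large logarithmic factors, and we have not tested CVC numerically.

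\appendices

\section{Supporting lemmas}

\begin{lemma}[Soft Bellman operator]\label{lem:soft}
Let $\phi(t):=\mu(e^{t/\mu}-1)$. For all $v,y\in\mathbb R^S$ and $\alpha\ge0$, the following hold.
\begin{enumerate}
\item[(a)] $Tv\le T_\mu v\le Tv+\mu\log A$.
\item[(b)] $T_\mu$ is monotone, and $\|T_\mu(v+y)-T_\mu v\|\le\|y\|$.
\item[(c)] $T_\mu(v+y)-T_\mu v\ge J_vy$.
\item[(d)] $\phi\big(T_\mu(v+y)-T_\mu v\big)\le J_v\phi(y)$.
\item[(e)] $((1+\alpha)I-J_v)^{-1}$ is entrywise nonnegative. Its row sums are at most $H$, and at most $1/\alpha$ if $\alpha>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows by comparing the sum in \eqref{eq:soft} with its largest term. From \eqref{eq:soft} and \eqref{eq:jac},
\begin{equation}\label{eq:increment}
T_\mu(v+y)(s)-T_\mu v(s)=\mu\log\sum_a\pi_v(a|s)\,e^{\gamma P_{s,a}y/\mu}.
\end{equation}
This gives (b) directly and (c) by Jensen's inequality. Applying $\phi$ to \eqref{eq:increment} yields $\sum_a\pi_v(a|s)\phi(\gamma P_{s,a}y)$. The function $\phi$ is convex with $\phi(0)=0$, and the weights $\gamma P_{s,a}$ sum to at most $1$. Hence $\phi(\gamma P_{s,a}y)\le\gamma P_{s,a}\phi(y)$, which proves (d). Part (e) follows from the series $\sum_{j\ge0}(1+\alpha)^{-j-1}J_v^j$.
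\end{proof}

Our proofs use one nonelementary published result.

\begin{lemma}[Nearly linear time solver \cite{Cohen2016,Cohen2018,Ahmadinejad2019}]\label{lem:solver}
Let $Q\in\mathbb R^{S\times S}$ be nonnegative, with row sums at most $1$ and at most $m$ nonzero entries, where $m\ge S$. Let $\alpha\in[0,1]$ and suppose that $M=(1+\alpha)I-Q$ is invertible. Let $U\ge2$ be such that the row sums of $M^{-1}$ are at most $U$ and the nonzero entries of $Q$ are at least $1/U$. There is a randomized algorithm that, given $M$, $U$ and $b$, runs in time $O(m\log^{O(1)}(SU))$ and with probability at least $1/2$ returns $z$ with $\|b-Mz\|\le\|b\|/U$.
\end{lemma}

This is a special case of the M-matrix solver of \cite{Ahmadinejad2019}. In the discounted setting $M$ is strictly row diagonally dominant, a case already covered by \cite{Cohen2018} through the reductions of \cite{Cohen2016}. Those works use Euclidean-type norms. Passing to the maximum norm changes the accuracy and conditioning parameters by factors polynomial in $SU$, and these enter only through logarithms.

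\section{Proof of Lemma \ref{lem:budget}}

Apply Lemma \ref{lem:soft}(c) at the new point $v^k$, with $y=v^{k-1}-v^k$. Subtracting $v^{k-1}$ from both sides gives
\[
R(v^{k-1})\ge R(v^k)+(I-J_{v^k})(v^k-v^{k-1}).
\]
By \eqref{eq:excess} and $E^k(v^k)\ge0$,
\[
(I-J_{v^k})(v^k-v^{k-1})\le R(v^{k-1})-R(v^k)=g-E^k(v^k)\le g .
\]
The inverse of $I-J_{v^k}$ is nonnegative, so
\begin{equation}\label{eq:upper}
v^k-v^{k-1}\le u^k .
\end{equation}
On the other hand, \eqref{eq:eval} gives $(I-J_{v^{k-1}})(p^k-v^{k-1})\ge g-\zeta$. By Lemma \ref{lem:soft}(e),
\begin{equation}\label{eq:lower}
p^k-v^{k-1}\ge u^{k-1}-H\zeta .
\end{equation}
Subtracting \eqref{eq:lower} from \eqref{eq:upper} proves the first claim.

Lemma \ref{lem:soft}(a) and $\mu\log A\le\Delta/2$ give
\begin{equation}\label{eq:g}
-\frac{\Delta}{K}\le g\le\frac{3\Delta}{2K}.
\end{equation}
Hence $-H\Delta/K\le u^k\le3H\Delta/(2K)$ for every $k$. Summing the first claim and using $\zeta\le\Delta/(2K^2)$, we obtain
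\[
\sum_{k=1}^Kc^k\le u^K-u^0+KH\zeta\le\frac{5H\Delta}{2K}+\frac{H\Delta}{2K}=\frac{3H\Delta}{K}.
\]
This is the second claim. \hfill$\square$

\section{Proofs of Theorems \ref{thm:conv} and \ref{thm:save}}\label{app:main}

Fix an iteration $k$ and write $F=F^k$. Define
\[
\Psi(x):=x+\frac{F(x)}{1+w}=\frac{T_\mu x-R(v^{k-1})+g+wp^k}{1+w}.
\]
By Lemma \ref{lem:soft}(b), $\Psi$ is monotone and is a contraction with factor $1/(1+w)$. Let $\bar x$ be its fixed point, which is the unique zero of $F$. We call $x$ \emph{admissible} if $x\ge p^k$ and $F(x)\ge0$. The second condition is equivalent to $\Psi(x)\ge x$.

\begin{lemma}[Admissible points]\label{lem:adm}
The point $p^k$ is admissible. If $x$ is admissible and $y:=\bar x-x$, then:
\begin{enumerate}
\item[(a)] every $x'$ with $x\le x'\le\Psi(x)$ is admissible;
\item[(b)] $y\ge0$, $F(x)\le(1+w)y$, and $w\|y\|\le\|F(x)\|$.
\end{enumerate}
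\end{lemma}

\begin{proof}
By Lemma \ref{lem:soft}(c) and \eqref{eq:eval},
\[
F(p^k)=E^k(p^k)\ge g-(I-J_{v^{k-1}})(p^k-v^{k-1})\ge0 .
\]
For (a), monotonicity gives $\Psi(x')\ge\Psi(x)\ge x'$. For (b), the iterates $x\le\Psi(x)\le\Psi^2(x)\le\cdots$ converge to $\bar x$, so $y\ge0$. Since $F(\bar x)=0$, we have
\begin{equation}\label{eq:y}
(1+w)y=F(x)+\xi,\qquad \xi:=T_\mu(x+y)-T_\mu x .
\end{equation}
Lemma \ref{lem:soft}(b) gives $0\le\xi\le\|y\|$, and the last two claims follow.
\end{proof}

\begin{lemma}[Horizon-free Newton region]\label{lem:newton}
Suppose that the Newton steps of iteration $k$ start from an admissible $x$ with $\|\bar x-x\|\le\mu/4$. Then their iterates are admissible, nondecreasing, and within $\mu/4$ of $\bar x$. Their output satisfies $0\le F(v^k)\le\Delta/(4K)$.
\end{lemma}

\begin{proof}
Let $x$ be admissible with $y=\bar x-x$ and $\|y\|\le\mu/4$. Put $M=(1+w)I-J_x$.

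{\bf Step 1. An exact step covers half of the distance.}
Since $\phi$ is convex and $\phi(0)=0$, we have $(1+w)\phi(y)\le\phi((1+w)y)$. The tangent inequality for $\phi$ at $(1+w)y$, together with \eqref{eq:y}, gives
\[
\phi\big((1+w)y\big)\le\phi(\xi)+e^{(1+w)y/\mu}F(x)\le J_x\phi(y)+2F(x).
\]
The last inequality uses Lemma \ref{lem:soft}(d), $F(x)\ge0$, and $e^{(1+w)/4}\le2$. Thus $M\phi(y)\le2F(x)$. Because $M^{-1}$ is nonnegative and $y\le\phi(y)$,
\begin{equation}\label{eq:half}
M^{-1}F(x)\ge y/2 .
\end{equation}

{\bf Step 2. Inexact steps.}
Let $z=\Eval(x,w,F(x))$ and $x'=x+[z]_+=\max\{x,x+z\}$. By Lemma \ref{lem:soft}(c) and \eqref{eq:eval}, $F(x+z)\ge F(x)-Mz\ge0$. Therefore
\[
\Psi(x')\ge\max\{\Psi(x),\Psi(x+z)\}\ge x',
\]
and $x'$ is admissible. By \eqref{eq:eval} and Lemma \ref{lem:soft}(e), $z\ge M^{-1}F(x)-\zeta/w$. With \eqref{eq:half}, this yields
\[
0\le\bar x-x'\le y/2+\zeta/w .
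\]
Since $\zeta/w\le\mu/8$, we again have $\|\bar x-x'\|\le\mu/4$, and the argument can be repeated. After $n$ steps,
\[
\|\bar x-v^k\|\le2^{-n}\frac\mu4+\frac{2\zeta}{w}\le\frac{\mu}{16K}+\frac{\mu}{16K^2}\le\frac{\mu}{8K}.
\]
Lemma \ref{lem:adm}(b) and $\mu\le\Delta$ now give $0\le F(v^k)\le\Delta/(4K)$.
\end{proof}

We can now prove both theorems.

\begin{proof}
{\bf Step 1. One iteration.}
The while loop starts at the admissible point $p^k$. Each update replaces one coordinate $x(s)$ by $\Psi(x)(s)$, so $x$ stays admissible by Lemma \ref{lem:adm}(a). Each update raises that coordinate by more than $\sigma/(1+w)$, while $x\le\bar x$ throughout. The loop therefore terminates. At that point $0\le F(x)\le\sigma$, so Lemma \ref{lem:adm}(b) gives $\|\bar x-x\|\le\sigma/w=\mu/4$. By Lemma \ref{lem:newton} and \eqref{eq:F},
\begin{equation}\label{eq:iter}
c^k\ge0,\qquad 0\le E^k(v^k)=wc^k+F^k(v^k)\le wc^k+\frac{\Delta}{4K}.
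\end{equation}

{\bf Step 2. One stage.}
By \eqref{eq:iter}, Lemma \ref{lem:budget} applies. Combining it with \eqref{eq:final-res} and \eqref{eq:iter}, we get
\[
0\le R(v^K)\le\frac{K}{12H}\cdot\frac{3H\Delta}{K}+\frac\Delta4=\frac\Delta2 .
\]
Lemma \ref{lem:soft}(a) gives $R(v^K)-\Delta/2\le Tv^K-v^K\le R(v^K)$. Hence $\|Tv^K-v^K\|\le\Delta/2$.

{\bf Step 3. The output.}
The initial vector $v=0$ satisfies $\|Tv-v\|\le1$. After $L$ stages, $\|Tv-v\|\le\epsilon/(2H)$. For a deterministic policy $\pi'$ with reward vector $r_{\pi'}$ and transition matrix $P_{\pi'}$,
\begin{equation}\label{eq:policy}
v^{\pi'}-v=(I-\gamma P_{\pi'})^{-1}\big(r_{\pi'}+\gamma P_{\pi'}v-v\big).
\end{equation}
The last factor is at most $Tv-v$, with equality for the greedy policy $\pi$. Applying \eqref{eq:policy} to $\pi$ and to an optimal policy gives
\[
v-\epsilon/2\le v^\pi\le v^*\le v+\epsilon/2 .
\]
This proves Theorem \ref{thm:conv}.

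{\bf Step 4. Counting.}
Each iteration makes $1+n$ calls to $\Eval$. Within iteration $k$, the vector $x$ increases monotonically from $p^k$ to $v^k$, and each broadcast by $s$ raises $x(s)$ by more than $\sigma/(1+w)$. By Lemma \ref{lem:budget}, the number of broadcasts by $s$ in the stage is at most
\[
\frac{1+w}{\sigma}\sum_{k=1}^Kc^k(s)\le\frac76\cdot\frac{4}{w\mu}\cdot\frac{3H\Delta}{K}
=14\cdot\frac{12H}{K}\cdot2\Lambda\cdot\frac HK=336\,\Lambda\frac{H^2}{K^2}.
\]
This proves Theorem \ref{thm:save}.
\end{proof}

\section{Proofs of Theorem \ref{thm:time} and Corollary \ref{cor:avg}}\label{app:time}

\begin{proof}[Proof of Theorem \ref{thm:time}]
{\bf Step 1. Cost of the broadcasts.}
For every state $s$, list once the pairs $(s',a)$ with $P_{s',a}(s)>0$, and let $m_s$ be their number. Then $\sum_sm_s=m$.

For every state $s'$, keep a balanced binary tree whose leaves hold $q_x(s',a)$. An inner node whose children hold $t_1$ and $t_2$ stores $\mu\log(e^{t_1/\mu}+e^{t_2/\mu})$. The root then holds $T_\mu x(s')$, from which $F^k(x)(s')$ is obtained in constant time. Also keep a list of the states with $F^k(x)(s')>\sigma$. All of this is built in time $O(m)$ at the start of the while loop.

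A change of $x(s)$ affects $m_s$ leaves. It changes $F^k(x)$ only at $s$ and at the states that own those leaves. It is therefore processed in time $O((1+m_s)\Lambda)$. By Theorem \ref{thm:save} and $S\le m$, all while loops of a stage together take time
\begin{equation}\label{eq:loopcost}
O\big(mK+m\Lambda^2H^2/K^2\big).
\end{equation}

{\bf Step 2. Cost of an evaluation.}
Every call $\Eval(v,\alpha,b)$ has $\|b\|\le2\Delta$. For predictions this follows from \eqref{eq:g}, and for Newton steps from Lemmas \ref{lem:adm}(b) and \ref{lem:newton}. The matrix $J_v$ has at most $m$ nonzero entries and is formed in time $O(m)$.

Let $U=12SH\Delta/\zeta$. Since $\Delta/\zeta=768KH\Lambda$, we have $\log U=O(\log(2mH))$. Let $Q$ be $J_v$ with all entries below $1/U$ set to zero, and put
\[
M=(1+\alpha)I-J_v,\qquad M'=(1+\alpha)I-Q,\qquad b'=b-\zeta/2 .
\]
Since $0\le Q\le J_v$, the inverse of $M'$ is nonnegative with row sums at most $H$. Lemma \ref{lem:solver} returns, with probability at least $1/2$, a vector $z$ with
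\[
\|b'-M'z\|\le3\Delta/U\le\zeta/4 .
\]
In that case $\|z\|\le H(\|b'\|+\zeta/4)\le3H\Delta$, and so $\|(M-M')z\|\le3SH\Delta/U=\zeta/4$. Hence $\|b'-Mz\|\le\zeta/2$, which is \eqref{eq:eval}.

We check \eqref{eq:eval} in time $O(m)$ and repeat the solver until it holds. Each call is then always correct and takes expected time $O(m\log^{O(1)}(2mH))$.

{\bf Step 3. Total.}
For $K=\lceil H^{2/3}\rceil$, we have $K\le2H^{2/3}\le2H$ and $H^2/K^2\le H^{2/3}$. By Theorem \ref{thm:save} and \eqref{eq:loopcost}, a stage takes expected time $O(mH^{2/3}\log^{O(1)}(2mH))$. There are $L=O(\log(2H/\epsilon))$ stages. Correctness follows from Theorem \ref{thm:conv}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:avg}]
Shift $h$ so that $0\le h\le D$, and choose $\gamma$ so that $H=2D/\epsilon$. Put $v=H\rho+h$. Since $1+\gamma H=H$,
\[
Tv\ge\rho+h-(1-\gamma)D+\gamma H\rho=v-D/H .
\]
Applying \eqref{eq:policy} to a greedy policy for $v$ gives $v^*\ge v-D\ge H\rho-D$. By Theorem \ref{thm:time}, we compute a $D$-optimal policy $\pi$ within the stated time. It satisfies $v^\pi\ge H\rho-2D$.

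Let $P_\pi^\infty$ be the Ces\`aro limit of the powers of $P_\pi$. It is stochastic and satisfies $P_\pi^\infty P_\pi=P_\pi^\infty$. The average reward of $\pi$ is therefore
\[
P_\pi^\infty r_\pi=P_\pi^\infty(I-\gamma P_\pi)v^\pi=\frac1HP_\pi^\infty v^\pi\ge\rho-\frac{2D}{H}=\rho-\epsilon . \qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:sampled}}

\begin{proof}
Since $S\le m$, we have $K\le\lceil H\rceil\le2H$. We use the notation of Appendix \ref{app:main}.

{\bf Step 1. Accuracy of the estimates.}
During the sweeps $x$ never decreases, so the broadcast rule ensures $0\le x-\hat x\le\mu$ at the start of each sweep. Fix a state $s$ and let $t_a=\gamma P_{s,a}(x-\hat x)/\mu\in[0,1]$. Conditioned on the past and on $a$, the variable in \eqref{eq:Z} has mean
\[
\sum_{j\ge0}\frac{e^{-1}t_a^j}{j!}=e^{t_a-1}.
\]
Hence, conditioned on the past, $\mathbb EZ\in[1/e,1]$, and \eqref{eq:increment} gives
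\[
T_\mu x(s)=T_\mu\hat x(s)+\mu(1+\log\mathbb EZ).
\]
By Hoeffding's inequality, $|\bar Z-\mathbb EZ|>w/48$ has probability at most $2e^{-Bw^2/1152}$. The algorithm forms $SLKn'$ estimates. By \eqref{eq:batch}, with probability at least $1-\delta/2$ none of them deviates by more than $w/48$. We work on this event.

The logarithm is $e$-Lipschitz on $[1/e,1]$, and $e\mu w/48\le\sigma/4$. By \eqref{eq:That}, every sweep therefore has
\begin{equation}\label{eq:Fhat}
F(x)-\sigma/2\le\widehat F\le F(x).
\end{equation}

{\bf Step 2. The sweeps reach the Newton region.}
Consider a stage with $\|Tv^0-v^0\|\le\Delta$. Let $x$ be admissible and let $x'=x+[\widehat F]_+/(1+w)$. By \eqref{eq:Fhat} and $F(x)\ge0$, we have $x\le x'\le\Psi(x)$, so $x'$ is admissible. Also $x'\ge\Psi(x)-\sigma/(2(1+w))$. Since $x'\le\bar x$ and $\Psi$ is a contraction,
\[
\|\bar x-x'\|\le\frac{\|\bar x-x\|+\sigma/2}{1+w}.
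\]
After $n'$ sweeps,
\begin{equation}\label{eq:sweeps}
\|\bar x-x\|\le(1+w)^{-n'}\|\bar x-p^k\|+\frac{\sigma}{2w}.
\end{equation}

To bound the initial distance, note that $\|p^k-v^{k-1}\|\le H(\|g\|+\zeta)\le2H\Delta$ by \eqref{eq:eval} and \eqref{eq:g}. The map $R$ is $2$-Lipschitz, so $\|F(p^k)\|\le4H\Delta+\|g\|\le6H\Delta$. Lemma \ref{lem:adm}(b) and $1/w\le12H$ give
\[
\|\bar x-p^k\|\le72H^2\Delta=144H^2\Lambda\mu .
\]
Since $\log(1+w)\ge w/2$, the choice \eqref{eq:batch} makes the first term of \eqref{eq:sweeps} at most $\mu/8$. The second term equals $\mu/8$.

The sweeps thus end at an admissible $x$ with $\|\bar x-x\|\le\mu/4$. This is the only property of the while loop used in the proof of Theorem \ref{thm:conv}. Consequently \eqref{eq:iter}, the budget \eqref{eq:budget}, and the conclusions of Theorem \ref{thm:conv} hold for sampled CVC.

{\bf Step 3. Running time.}
Keep the trees of Appendix \ref{app:time} for the vector $\hat x$. They provide $T_\mu\hat x(s)$, and a random descent from the root samples $\pi_{\hat x}(\cdot|s)$ in time $O(\Lambda)$. A next state is sampled in logarithmic time by binary search in the precomputed prefix sums of $P_{s,a}$. The Poisson variables and the numbers of solver repetitions have exponential tails. Outside a further event of probability $\delta/2$, all of them are at most logarithmic in $mHL/\delta$.

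A stage then has three costs.
\begin{enumerate}
\item The evaluations and the rebuilding of the trees take time $\tO(mK)$.
\item Each broadcast by $s$ follows an increase of $x(s)$ by more than $\mu$ within the current iteration. By \eqref{eq:budget}, each state broadcasts at most $3H\Delta/(K\mu)=6\Lambda H/K$ times. This takes time $\tO(mH/K)$.
\item The estimates take time $\tO(Kn'SB)=\tO(SK/w^3)=\tO(SH^3/K^2)$.
\end{enumerate}
For the chosen $K$, each of these is $\tO(m\sqrt H+m^{2/3}S^{1/3}H)$. The number of stages is logarithmic, which proves the time bound. If $m\ge SH^{3/2}$, then $m^{2/3}S^{1/3}H\le m\sqrt H$.
\end{proof}

\end{document}
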